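# Which Risks Can Wait Until Test Time? Classifying Hazard Classes by Worst-Case Source-Library Size

Claude

*Autonomous unpublished manuscript*

## Abstract

A reinforcement learning agent is often told what to avoid only after training has ended. If it can then only reuse frozen source policies, how many must it carry? We answer this question, in the worst case over finite discounted MDPs, for every class of bounded hazard maps penalized through the normalized occupancy. At small fixed accuracy there are exactly three possibilities. The required library is bounded independently of the states, actions and horizon $H$; or it has size $2^{\Theta(H)}$ with two actions; or it is unbounded already at constant horizon. For keep-out regions, the first case has a further gap: the size is either polynomial in $1/\varepsilon$ or $2^{\widetilde\Theta(1/\varepsilon)}$. A new parameter, the **fork dimension**, decides which. Together with the co-matching number, it also characterizes when a library polynomial in $H$ handles regions whose first contact is fatal. For every class, risk-neutral sources are minimax optimal up to a polynomial in size and $1/\varepsilon$ and a constant factor in accuracy. We prove that these libraries exist and do not claim that they can be computed efficiently.

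## 1 Introduction

Safety specifications tend to arrive late. A corridor is closed, an operating limit is lowered, or a keep-out disc is drawn after the controller has been built. Chehade et al. [1] propose to meet such changes without retraining. Their method, TRAM, freezes a library of risk-neutral source policies and composes them once the risk is known. Its guarantees depend on the library already containing a suitable source, and they name library coverage as a main limitation. This leaves a basic question: *for which kinds of risk does a small, sufficient library exist at all?*

**Why covering the task space falls short.** The standard argument trains one source for each point of a sup-norm net of the possible tasks [2]. It gives nothing for a hazard that may appear anywhere in an arbitrarily large environment. Statistical complexity does not give the answer either. Single blocked cells and discs both have constant VC dimension. We show that cells need a library of bounded size, while discs can need exponentially many sources.

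**Proposed approach.** A source trained against one hazard is harmed by another only where the new hazard is *worse*, and only at places that *this source visits*. We therefore cover the hazard class by one-sided neighborhoods, each measured under the occupancy of its own center. We then identify exactly what prevents such covers from being small.

**Contributions.**

- **Problem:** we define the worst-case library size of a hazard class, with the dynamics and base reward known during training.
- **Method:** we give a recursive library construction whose depth is the fork dimension.
- **Theory:** we prove a trichotomy for all bounded hazard classes (Theorem 4.1), gap theorems for keep-out regions (Theorems 4.2 and 4.3), and a minimax comparison between risk-neutral and arbitrary sources (Theorem 4.4).
- **Evidence:** we classify concrete risks. For example, every finite MDP has one library, of size depending only on $\varepsilon$, whose mixtures are $\varepsilon$-optimal for all monotone convex occupancy risks that are 1-Lipschitz in $\ell_2$.

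## 2 Related Work

**Zero-shot transfer and policy libraries.** Successor features and generalized policy improvement bound regret by the distance to the nearest source task [2]. This gives environment-independent library sizes for totally bounded classes. Other work constructs policy sets for a given problem instance [3–5] or extends zero-shot RL to general utilities [6]. The comparison of risk-neutral and risk-aware libraries in [1] assumes that one occupancy hull contains the other. We know of no earlier necessary and sufficient condition for a risk class to admit small libraries.

**Fault-tolerant paths.** In deterministic graphs, representative families [7, 8] and replacement path coverings [9, 10] handle a fixed number of failures with polynomially many paths or subgraphs in the path length. Theorem 4.3 extends this phenomenon to stochastic dynamics and determines all classes of failure sets for which it holds.

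**Forbidden patterns in set systems.** Excluding semi-ladders yields efficient algorithms and polynomial cores for domination problems [11–13]. Cheng, Mock and Rossmanith [14] treat graphs that exclude only *co-matchings* and *double ladders*, and related patterns appear in work on metric coresets [15]. These two patterns underlie Lemma B.3, and we do not claim them as new. Our criterion for polynomial size is different: it permits arbitrarily long ladders, and it is necessary as well as sufficient.

**Learning theory and our positioning.** The fork dimension is modeled on Littlestone's mistake trees [16], and our use of a Helly number follows proper learning [17]. Lemma B.2 adapts the fractional-domination and net arguments of [18–20]. The new ingredients are the fork lemma (Lemma B.6), the resulting gaps, and the classification for stochastic control with real-valued hazards.

## 3 Problem Formulation

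### 3.1 Deployment Setting

Let $X$ be a set of *labels*, such as positions or cell names, containing a null label $\bot$. A *hazard class* $\mathcal F$ is a nonempty set of maps $h:X\to[-1,1]$ with $h(\bot)=0$. If all its members are indicators, we call it a class of *regions* and identify $\mathbf 1_B$ with $B$.

An *environment* consists of a finite discounted MDP, an initial distribution, a base reward $r(s,a)\in[-1,1]$, and labels $x(s,a)\in X$. Its horizon is $H=1/(1-\gamma)\ge2$. Let
$$d^\pi(s,a)=(1-\gamma)\sum_{t\ge0}\gamma^t\Pr\nolimits_\pi(S_t=s,A_t=a),$$
and let $\mu^\pi$ be the induced distribution of labels. Write $\mu(h)=\mathbb E_\mu h$. The deployment objective is
$$U_h(\pi)=J(\pi)-\mu^\pi(h),\qquad J(\pi)=\langle d^\pi,r\rangle,\qquad U_h^*=\max_\pi U_h(\pi).$$

A library of policies is *$\varepsilon$-sufficient* if, for every $h\in\mathcal F$, it contains a policy with $U_h(\pi)\ge U_h^*-\varepsilon$. It may depend on the environment and on $\mathcal F$. Define:

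- $L(\varepsilon)$, the supremum over all environments of the least size of an $\varepsilon$-sufficient library;
- $L(\varepsilon,H)$, the same supremum over two-action environments of horizon $H$.

Throughout, $0<\varepsilon\le1$, and $K$ denotes an absolute constant that may change between occurrences.

### 3.2 Why Fixed Libraries Can Fail at Deployment

**Obstruction 1: Hazards vary independently at many labels.** Labels $x_1,\dots,x_m$ are *$\eta$-shattered* if there are thresholds $\theta_i$ such that, for every $\sigma\in\{\pm1\}^m$, some $h\in\mathcal F$ has $\sigma_i(h(x_i)-\theta_i)\ge\eta$ for all $i$. The supremum of $m$ is $\mathrm{fat}_\eta$. For regions and $\eta\le1/2$, this is the VC dimension $v$.

**Obstruction 2: Each hazard has its own safe route.** Hazards $h_1,\dots,h_N$ and finitely supported distributions $\mu_1,\dots,\mu_N$ are *$\delta$-isolating* if
$$\mu_i(h_j)\ge\mu_i(h_i)+\delta\qquad\text{for all }j\ne i.$$
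Let $\alpha(\delta)$ be the supremum of $N$. The *pair number* $\alpha_2(\delta)$ is the same supremum when each $\mu_i$ is a fair coin flip between two labels, possibly equal.

For regions, $\alpha_2(\delta)$ has the same value $\alpha_2$ for all $\delta\le1/2$. The *co-matching number* $c$ is the supremum of $N$ for which there are regions $B_j$ and labels $x_i$, with $i,j\le N$, such that $x_i\in B_j\iff i\ne j$. Using the sign patterns with exactly one minus sign gives
$$\mathrm{fat}_\eta\le\alpha_2(2\eta),\qquad v\le c\le\alpha_2. \tag{3.1}$$

**Obstruction 3: Safe choices are nested.** For a class $\mathcal G$ of regions, put
$$\mathcal G_{xy}=\{B\in\mathcal G:\ x\in B,\ y\notin B\}.$$
The *fork dimension* $k(\mathcal G)$ is defined recursively. The empty class has dimension $-1$, and every other class has dimension at least $0$. For $j\ge0$, we have $k(\mathcal G)\ge j+1$ if, for some labels $x,y$, both $\mathcal G_{xy}$ and $\mathcal G_{yx}$ have dimension at least $j$. Write $k=k(\mathcal F)$.

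Informally, $k$ counts how many times in succession an agent can face two doors, exactly one of them safe, without knowing which.

## 4 Test-Time Risk Adaptation via One-Sided Covers

**Risk-neutral sources.** For a training hazard $g\in\mathcal F$, let $\pi_g$ be a deterministic stationary optimal policy for the reward $r-g\circ x$, and put $\mu_g=\mu^{\pi_g}$. This source is risk-neutral in the sense that it maximizes an ordinary expected return. Its regret under a deployment hazard $h$ is
$$U_h^*-U_h(\pi_g)=(U_h^*-U_g^*)+\mu_g(h-g). \tag{4.1}$$
Grouping hazards by optimal value makes the first term small. For regions $h=B$ and $g=G$, the second term is at most $\mu_G(B\setminus G)$.

**Library construction.** For regions with $c,k<\infty$, we apply the following recursion to each value group.

> **Algorithm 1: Cover$(\mathcal G,\beta)$**
> 1. Choose $G\in\mathcal G$ as in Lemma B.6 and add $\pi_G$ to the library.
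> 2. Choose a small set $T$ of labels outside $G$ that meets every $B\in\mathcal G$ with $\mu_G(B\setminus G)\ge\beta$.
> 3. For each $x\in T$, cover $\{B\in\mathcal G:x\in B\}$ by at most $c-1$ subclasses of smaller fork dimension. Recurse on the nonempty ones.

### 4.1 When and Why Small Libraries Exist: Theoretical Foundations

**Theorem 4.1 (Trichotomy).** *Every hazard class has exactly one of the following types.*

- ***Type I:** $\alpha_2(\delta)<\infty$ for all $\delta>0$. Then $L(\varepsilon)<\infty$ for all $\varepsilon$.*
- ***Type II:** $\alpha_2(\delta)=\infty$ for some $\delta>0$, and $\mathrm{fat}_\eta<\infty$ for all $\eta>0$. Then, for each sufficiently small $\varepsilon$, there is $C=C(\mathcal F,\varepsilon)$ such that $2^{\lfloor H\rfloor}\le L(\varepsilon,H)\le2^{CH}$ for all $H\ge2$.*
- ***Type III:** $\mathrm{fat}_\eta=\infty$ for some $\eta>0$. Then $L(\varepsilon,H)=\infty$ for all $\varepsilon<\eta/4$ and all $H\ge2$.*

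**Theorem 4.2 (Accuracy gap).** *Let $\mathcal F$ be a class of regions.*

*(a) If $c,k<\infty$, then*
$$L(\varepsilon)\le\frac9\varepsilon\Big(\frac{Kc^2}{\varepsilon}\log\frac2\varepsilon\Big)^{k}.$$

*(b) If $\alpha_2<\infty$ and $k=\infty$, then*
$$2^{\lfloor1/(3\varepsilon)\rfloor}\le L(\varepsilon)\le\exp\Big(\frac{K\alpha_2^2}{\varepsilon}\log^2\frac{2\alpha_2}{\varepsilon}\Big).$$

*(c) For every $k\ge1$, some class of fork dimension $k$ with $c\le2k+1$ has $L(\varepsilon)\ge\lfloor1/(3(k+1)\varepsilon)\rfloor^{k+1}$.*

By (3.1), parts (a) and (b) cover all Type I classes of regions. Part (c) shows that the exponent in (a) is optimal.

Small exposure does not rule out a single catastrophic contact. To model contact, take $r\in[0,1]$, let $\tau_B$ be the first time the label lies in $B$, and set
$$W_B(\pi)=(1-\gamma)\,\mathbb E_\pi\sum_{t<\tau_B}\gamma^tr(S_t,A_t).$$
For $r\equiv1$, this is one minus the discounted barrier-hit probability. Define $L_{\rm fatal}(\varepsilon,H)$ as before, with $W_B$ in place of $U_B$.

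**Theorem 4.3 (Horizon gap for fatal regions).** *Let $\mathcal F$ be a class of regions and fix $\varepsilon<1/8$.*

*(a) If $c,k<\infty$, then*
$$L_{\rm fatal}(\varepsilon,H)\le\frac3\varepsilon\Big(\frac{Kc^2H}{\varepsilon}\log\frac{2H}\varepsilon\Big)^k.$$
*This bound holds for any number of actions.*

*(b) If $v<\infty$ but $c$ or $k$ is infinite, then $L_{\rm fatal}(\varepsilon,H)=2^{\Theta(H)}$.*

*(c) If $v=\infty$, then $L_{\rm fatal}(\varepsilon,H)=\infty$.*

**Proof mechanism and scope.** A minimax argument shows that large isolating families are the only obstruction to small libraries. Ramsey's theorem then reduces arbitrary occupancies to coin flips between two labels. For the polynomial bounds, the two sides of a fork cannot both retain full dimension, which orients a tournament on the labels. A Hamiltonian path in a small subtournament yields a training hazard whose every failure lowers the dimension. Appendix B gives the proofs. All lower bounds are worst-case, and a particular environment may need far fewer sources.

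### 4.2 Why Risk-Neutral Sources Are Enough

The definition of $L$ allows arbitrary sources, including randomized, history-dependent and risk-aware ones. Let $L_0$ be the same quantity when only the sources $\pi_g$, $g\in\mathcal F$, are allowed.

**Theorem 4.4 (Minimax comparison).** *There is an absolute constant $K$ such that, for every hazard class and with $\bar\alpha=\alpha(\varepsilon/K)$,*
$$\alpha(3\varepsilon)\le L(\varepsilon)\le L_0(\varepsilon)\le\frac K\varepsilon\,\bar\alpha^2\log^2(2\bar\alpha).$$

The first inequality also gives $\bar\alpha\le L(\varepsilon/3K)$. Thus, up to a constant factor in accuracy, risk-aware training improves the worst-case size at most polynomially. No hull-inclusion hypothesis is needed.

### 4.3 Deployment: Nonlinear Risks, Stitching, and Alternatives

Any mixture $\sum_j\omega_jd^{\pi_j}$ of stationary sources is realized exactly by following source $j$ at state $s$ with probability proportional to $\omega_jd^{\pi_j}(s)$ [26]. This stitched policy has zero stitching mismatch in the sense of [1].

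**Corollary 4.5 (Nonlinear risks).**

*(a) Let $\mathcal F$ be convex. Let $\rho$ be a convex function of the label distribution that has, at every point, a subgradient in $\mathcal F$. Then every $\varepsilon$-sufficient library has a mixture within $\varepsilon$ of $\max_\pi\{J(\pi)-\rho(\mu^\pi)\}$.*

*(b) For regions with $c,k<\infty$, every environment has a library of at most $K\varepsilon^{-2}(Kc^2\varepsilon^{-1}\log(2/\varepsilon))^k$ risk-neutral sources with the following property. For every $B\in\mathcal F$ and every policy $\pi$, a mixture of two sources has return at least $J(\pi)-\varepsilon$ and exposure at most $\mu^\pi(B)+\varepsilon$.*

Now consider TRAM's rule with the hazard included in the target reward: at each state, choose an action maximizing
$$\max_j\{Q_h^{\pi_j}(s,a)-b_j\}.$$
The offsets $b_j$ may depend arbitrarily on $h$. Define $L_{\rm st}$ like $L$, using stationary sources and requiring only that some such rule be $\varepsilon$-optimal for each $h$.

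**Proposition 4.6 (Other deployment rules).**

*(a) $L_{\rm st}(\varepsilon)\le L(\varepsilon)\le(9/\varepsilon)L_{\rm st}(\varepsilon/9)$. The same holds with two actions at each fixed horizon. Hence stitching obeys the same trichotomy.*

*(b) Let $\delta\le1$ and $N=\min\{\alpha(\delta),2^{\lfloor H\rfloor-1}\}$. Suppose a method chooses its first action using only $h$ and an $n$-bit summary of the environment computed before $h$ is known. If it is $\delta/16$-optimal for all $h$ in all two-action environments of horizon $H$, then $n\ge0.18N$.*

## 5 Examples

Appendix D verifies the table. In its last three rows, $X$ is countably infinite and $1\le q<\infty$.

| Hazard class | Type | Library size for exposure |
|---|---|---|
| At most $f$ blocked cells | I | $\widetilde O(\varepsilon^{-f-1})$ |
| Linear subspaces of $\mathbb R^m$ | I | $\widetilde O(\varepsilon^{-m-1})$ |
| One threshold and one blocked cell in each of $k$ zones | I | $\widetilde\Theta(\varepsilon^{-k-1})$ |
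| One forbidden branch of an infinite binary tree | I | $2^{\widetilde\Theta(1/\varepsilon)}$ |
| Translates of a continuous, compactly supported barrier $\mathbb R^m\to[0,1]$ | I | independent of states and $H$ |
| Unit discs in the plane | II | $2^{\Theta(H)}$ |
| $h\ge0$ with $\lVert h\rVert_q\le1$ | I | independent of states and $H$ |
| $\lVert h\rVert_q\le1$ | II | $2^{\Theta(H)}$ |
| All maps into $[0,1]$ | III | $\infty$ |

Give each state its own label and apply Corollary 4.5(a). For each $p>1$, one library of bounded size then handles *all* monotone convex occupancy risks that are 1-Lipschitz in $\ell_p$. These include the cap violation $\max_s(d(s)-u_s)_+$ for every vector of caps $u$. Without monotonicity, the cost becomes exponential in $H$. At $p=1$, the regularity assumed in [1], it is unbounded.

## 6 Conclusion

Whether a risk can be postponed to test time is decided, in the worst case, by a few combinatorial parameters of its class. The pair number decides whether library size can be independent of the environment. For regions, the fork dimension and co-matching number decide whether it can be polynomial. **Limitations.** The dynamics, base reward and initial distribution are fixed during training. The constructions use exact planning and need not be efficient. The exponential upper bounds assume a bounded number of actions, and logarithmic gaps remain in Theorem 4.2.

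# Appendix

## A Standard Tools

All distributions below are finitely supported, $0<\beta\le1$, and the dimension bounds $v,m$ are at least 1.

**(F1) Nets [21].** For a set system of VC dimension at most $v$ and any distribution, some set of at most $Kv\beta^{-1}\log(2/\beta)$ points meets every member of measure at least $\beta$.

**(F2) Covers [22].** Such a system has at most $(K/\beta)^v$ members that approximate every member within symmetric-difference measure $\beta$.

**(F3) Nets with a margin [23].** There is an absolute $K_0$ with the following property. Let $\Phi$ be a class of real functions with $\mathrm{fat}_{\delta/K_0}(\Phi)\le m$, and let $\lambda$ be a distribution. Then some set $D$ of at most $K(m/\beta)\log^2(2m/\beta)$ points satisfies
$$\lambda\{\varphi<0\}\ge\beta\ \Longrightarrow\ \min_D\varphi<\delta\qquad(\varphi\in\Phi).$$
This is the contrapositive of the large-margin generalization bound with all labels positive.

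**(F4) Uniform convergence [24].** For a bounded class with all fat-shattering dimensions finite, empirical means converge in probability to true means, uniformly over the class and over distributions.

**(F5) Motzkin–Straus [25].** In a graph with independence number at most $\alpha$, two independent samples from any vertex distribution are equal or adjacent with probability at least $1/\alpha$.

**(F6) Set pairs [7].** If $|A_i|\le f$, $|T_i|\le t$, and $T_i\cap A_j=\varnothing\iff i=j$ for $i,j\le N$, then $N\le\binom{f+t}{t}$.

## B Proofs and Technical Guarantees

**Analysis setting.** In constructed environments, unspecified labels are null and unspecified rewards are zero. We use $\gamma\ge1/2$ and $\gamma^H\ge1/4$. In upper bounds for regions, we replace each region by its trace on the finitely many labels of the environment. This increases none of $v,c,k$.

### B.1 Isolating Families and Library Size

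**Lemma B.1 (Planting).** *Let $h_i\in\mathcal F$, distributions $\mu_i$, and numbers $r_i\in[-1,1]$, for $i\le N$, satisfy*
$$r_j-\mu_j(h_j)\ge r_i-\mu_i(h_j)+\delta\qquad(i\ne j).$$
*Then $L(\varepsilon)\ge N$ for $\varepsilon<\delta/2$. Also, $L(\varepsilon,H)\ge N$ if $\varepsilon<\delta/8$ and $N\le2^{\lfloor H\rfloor}$. Every $\delta$-isolating family satisfies the hypothesis with $r_i=\mu_i(h_i)$.*

*Proof.* Assume $N\ge2$ and put $D=\lceil\log_2N\rceil$. The first $D$ binary actions select an arm $i\le N$, with every arm available. Arm $i$ leads to an absorbing state with reward $r_i$ and a label drawn from $\mu_i$.

A policy that selects arm $j$ with probability $P_j$ has regret at least $\gamma^D\delta(1-P_j)$ under $h_j$. If $\varepsilon<\gamma^D\delta/2$, being $\varepsilon$-optimal forces $P_j>1/2$. Each policy therefore serves at most one $h_j$. Let $\gamma\to1$ for the first claim, and use $\gamma^D\ge1/4$ for the second. ∎

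**Lemma B.2 (Covering).** *With $\bar\alpha=\alpha(\varepsilon/K)$, we have $L_0(\varepsilon)\le K\varepsilon^{-1}\bar\alpha^2\log^2(2\bar\alpha)$.*

*Proof.* Fix an environment and put $\delta=\varepsilon/4$. Choose $K$ large enough that $\bar\alpha$ bounds both $\alpha(\delta)$ and $\alpha(2\delta/K_0)$, and assume $\bar\alpha<\infty$.

Choose a finite subset of $\mathcal F$ that approximates every member within $\delta/2$ on the environment's labels. This changes regrets by at most $\delta$. Since $U_h^*\in[-2,2]$, the subset splits into $\lceil4/\delta\rceil$ groups, within each of which optimal values differ by at most $\delta$. Fix one group $\mathcal G$.

For $g,h\in\mathcal G$, put $\varphi_h(g)=\mu_g(h-g)-\delta$. Draw an arc $g\to h$ when $\varphi_h(g)<0$. Every vertex has a loop, and any set with no arcs between distinct members is $\delta$-isolating. By (F5) and symmetry, every distribution $\nu$ on $\mathcal G$ satisfies
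$$\Pr_{g,h\sim\nu}(g\to h)\ge\frac1{2\bar\alpha}.$$
The minimax theorem gives one distribution $\lambda$ with $\lambda\{\varphi_h<0\}\ge1/(2\bar\alpha)$ for every $h\in\mathcal G$.

Suppose $\{\varphi_h\}$ $\eta$-shatters $g_1,\dots,g_m$. Choose $h_i$ so that $\varphi_{h_i}$ is low at $g_i$ and high at the other points. For $j\ne i$,
$$\mu_{g_i}(h_j)-\mu_{g_i}(h_i)=\varphi_{h_j}(g_i)-\varphi_{h_i}(g_i)\ge2\eta.$$
Hence $m\le\alpha(2\eta)$, and $\mathrm{fat}_{\delta/K_0}(\{\varphi_h\})\le\bar\alpha$.

By (F3), there is a set of at most $K\bar\alpha^2\log^2(2\bar\alpha)$ hazards such that each $h\in\mathcal G$ has $\mu_g(h-g)<2\delta$ for one of its members $g$. By (4.1), the regret of $\pi_g$ is below $3\delta$. Take the union over groups and add the approximation error. ∎

Lemmas B.1 and B.2 prove **Theorem 4.4**.

### B.2 The Trichotomy

**Lemma B.3 (Two labels suffice).** *If $\alpha(\delta)=\infty$, then $\alpha_2(\delta/16)=\infty$.*

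*Proof.* Take a large $\delta$-isolating family. Since $h_j-h_i\le2$,
$$\mu_i\{h_j-h_i\ge\delta/2\}\ge\delta/4\qquad(j\ne i).$$
By averaging, for any $i$ and any set of other indices, one label witnesses a gap of $\delta/2$ for at least a $\delta/4$ fraction of that set.

Select the first index, keep only that fraction of the later indices, and repeat. Then make a second pass from the other end. This gives arbitrarily long sequences with labels $x_i,y_i$ such that
$$h_j(x_i)\ge h_i(x_i)+\tfrac\delta2\quad(j>i),\qquad h_j(y_i)\ge h_i(y_i)+\tfrac\delta2\quad(j<i).$$

Put $\zeta=\delta/48$. By rounding and Ramsey's theorem, pass to arbitrarily long subsequences on which $h_j(x_i)$ is within $\zeta$ of a constant $a_-$, $a_0$ or $a_+$, according as $j<i$, $j=i$ or $j>i$. Arrange the same for $h_j(y_i)$, with constants $b_-,b_0,b_+$. Then
$$a_+\ge a_0+\delta/2-2\zeta,\qquad b_-\ge b_0+\delta/2-2\zeta.$$

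If $a_-\ge a_0+\delta/4$, the pairs $(x_i,x_i)$ isolate with gap at least $\delta/4-2\zeta$. If $b_+\ge b_0+\delta/4$, the pairs $(y_i,y_i)$ do.

Otherwise both $a_+-a_-$ and $b_--b_+$ exceed $\delta/4-2\zeta$. Keep the even interior indices and give $h_i$ the pair $(x_{i+1},y_{i-1})$. For even $j$, the sum $h_j(x_{i+1})+h_j(y_{i-1})$ is within $2\zeta$ of
$$a_-+b_-\quad(j<i),\qquad a_-+b_+\quad(j=i),\qquad a_++b_+\quad(j>i).$$
The sum for $j\ne i$ exceeds the sum for $j=i$ by at least $\delta/4-6\zeta=\delta/8$. Dividing by two gives the claim. ∎

**Lemma B.4 (Exponential upper bound).** *If all fat-shattering dimensions are finite, then $L(\varepsilon,H)\le2^{C(\mathcal F,\varepsilon)H}$.*

*Proof.* Let $T=\lceil H\ln(8/\varepsilon)\rceil$. Obtain $\nu^\pi$ from $d^\pi$ by moving the mass of all times $t\ge T$ to an extra point with null label and zero reward. Put $u_h=r-h\circ x$ and $\|\nu\|=\sup_h|\nu(u_h)|$. Then
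$$|U_h(\pi)-\nu^\pi(u_h)|\le2\gamma^T\le\varepsilon/4.$$
With two actions, $\nu^\pi\le2^T\bar\nu$, where $\bar\nu$ corresponds to the uniformly random policy.

By (F4), and Chebyshev's inequality for $r$, there is $m=m(\mathcal F,\varepsilon)$ such that the empirical distribution $\hat\nu$ of $m$ samples from any $\nu$ satisfies $\|\hat\nu-\nu\|\le\varepsilon/4$ with probability at least $1/2$.

Choose a maximal set of sources $\pi_g$ whose measures $\nu^{\pi_g}$ are pairwise more than $\varepsilon/2$ apart. By maximality, it is $\varepsilon$-sufficient. The events $\{\|\hat\nu-\nu^{\pi_g}\|\le\varepsilon/4\}$ are disjoint, and each has probability at least $2^{-Tm}/2$ under $\bar\nu^{\otimes m}$. The set therefore has at most $2^{Tm+1}$ members. ∎

**Lemma B.5 (Unbounded libraries).** *If $\mathrm{fat}_\eta\ge2m$ and $\varepsilon<\eta/4$, then $L(\varepsilon,H)\ge e^{m/8}$.*

*Proof.* Index the shattered labels as $x_{i,a}$, with $i\le m$ and $a\in\{0,1\}$. Start in a uniformly random state $i$. Action $a$ leads to an absorbing state labeled $x_{i,a}$, whose reward is that label's shattering threshold.

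For $\sigma\in\{0,1\}^m$, choose $h_\sigma$ low at each $x_{i,\sigma_i}$ and high at each $x_{i,1-\sigma_i}$. A policy's regret is at least $2\gamma\eta\,e_\sigma\ge\eta\,e_\sigma$, where
$$e_\sigma=\frac1m\sum_i\Pr(A_0\ne\sigma_i\mid S_0=i).$$
For uniform $\sigma$, the summands are independent, lie in $[0,1]$, and have mean $1/2$. By Hoeffding's inequality, a fixed policy has $e_\sigma<1/4$ for at most an $e^{-m/8}$ fraction of the $\sigma$. ∎

*Proof of Theorem 4.1.* The types are exhaustive, and they are exclusive by (3.1). Type I follows from Lemmas B.3 and B.2. Type II follows from Lemmas B.1 and B.4. Type III follows from Lemma B.5. ∎

### B.3 The Fork Lemma and the Accuracy Gap

In the next two lemmas, $\mathcal G$ is a nonempty class of regions on a finite label set, with co-matching number at most $c$ and fork dimension at most $j$.

**Lemma B.6 (Fork lemma).** *There is $G\in\mathcal G$ such that, for every $x\notin G$, the class $\{B\in\mathcal G:x\in B\}$ is covered by at most $c-1$ subclasses of $\mathcal G$ of fork dimension at most $j-1$.*

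*Proof.* Call $x$ *light* if it has such a cover, and *heavy* otherwise. We must show that one member of $\mathcal G$ contains every heavy label.

Suppose not, and take a minimal set $Z$ of heavy labels that is contained in no member. For each $z\in Z$, some member contains $Z\setminus\{z\}$ and misses $z$. These members form a co-matching, so $1\le|Z|\le c$.

For distinct $x,y\in Z$, at least one of $\mathcal G_{xy}$ and $\mathcal G_{yx}$ has dimension at most $j-1$. Orient each pair so that $x\to y$ implies $k(\mathcal G_{xy})\le j-1$. Every tournament has a Hamiltonian path, so $Z$ can be ordered as $z_1\to\cdots\to z_m$.

Let $B\in\mathcal G$ contain $z_1$. Since $B\not\supseteq Z$, there is $i<m$ with $z_i\in B$ and $z_{i+1}\notin B$. Thus $B\in\mathcal G_{z_iz_{i+1}}$. These $m-1\le c-1$ classes show that $z_1$ is light, a contradiction. ∎

**Lemma B.7 (One-sided covers).** *Assign an arbitrary distribution $\mu_G$ to each $G\in\mathcal G$, and let $t=\lceil Kc\beta^{-1}\log(2/\beta)\rceil$. There is $\mathcal D\subseteq\mathcal G$ with $|\mathcal D|\le(ct)^j$ such that every $B\in\mathcal G$ has $\mu_G(B\setminus G)<\beta$ for some $G\in\mathcal D$.*

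*Proof.* Take $G$ from Lemma B.6. The system $\{B\setminus G:B\in\mathcal G\}$ has VC dimension at most $c$. By (F1), at most $t$ labels outside $G$ meet every $B$ with $\mu_G(B\setminus G)\ge\beta$. These $B$ therefore lie in at most $t(c-1)$ subclasses of dimension at most $j-1$.

If $j=0$, those subclasses are empty. Otherwise induction gives
$$|\mathcal D|\le1+t(c-1)(ct)^{j-1}\le(ct)^j.\qquad∎$$

*Proof of Theorem 4.2.*

**(a)** Split the regions into at most $9/\varepsilon$ groups whose optimal values differ by at most $\varepsilon/2$. Apply Lemma B.7 to each group with $\beta=\varepsilon/2$, and use (4.1).

**(b), lower bound.** Unfolding $k\ge n$ gives a binary tree of forks with a region $B_u$ at each leaf $u\in\{0,1\}^n$. Let $T_u$ list the $n$ safe labels along the path to $u$. If $w\ne u$, then $B_w$ contains the safe label of $u$ at the fork where the two paths separate. Hence
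$$T_u\cap B_w=\varnothing\iff u=w. \tag{B.1}$$
The uniform distributions on these lists are $1/n$-isolating. Apply Theorem 4.4 with $n=\lfloor1/(3\varepsilon)\rfloor$. The case $n=0$ is trivial.

**(b), upper bound.** Let $(B_i,\mu_i)_{i\le N}$ be $\delta$-isolating, so that $\mu_i(B_j\setminus B_i)\ge\delta$ for $j\ne i$. Put $t=\lceil K\alpha_2\delta^{-1}\log(2/\delta)\rceil$. By (F1) and (3.1), there are labels $z_{i,1},\dots,z_{i,t}$ outside $B_i$ that together meet every other $B_j$.

Suppose $N\ge(t^2+1)^m$, where $m=t\alpha_2+1$. Select an index $i$. Color each remaining index $j$ by a pair $(a,b)$ with $z_{i,a}\in B_j$ and $z_{j,b}\in B_i$. Keep the largest color class, record its color as $(a_i,b_i)$, and repeat. The bound on $N$ permits $m$ selections.

More than $\alpha_2$ selected indices share a value $b_i=b$. Give each of them the pair $(z_{i,a_i},z_{i,b})$. Both labels lie outside $B_i$. Among these indices, the first label lies in every later region and the second in every earlier region. This contradicts the definition of $\alpha_2$.

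Thus $\alpha(\delta)<(t^2+1)^{t\alpha_2+1}$, and Theorem 4.4 gives the bound.

**(c)** Use labels $(l,n)$ with $0\le l\le k$ and $n\ge1$. For $a\in\mathbb N^{k+1}$, let
$$B_a=\{(0,n):n<a_0\}\cup\{(l,a_l):1\le l\le k\}.$$
Two labels in zone $0$ cannot form a fork with both sides nonempty. Every such fork therefore has a side that fixes a previously nonconstant coordinate $a_l$ with $l\ge1$. Hence the dimension is at most $k$, and the forks $\{(l,1),(l,2)\}$ attain it. A co-matching uses at most one label from zone $0$ and at most two from each other zone, so $c\le2k+1$.

Let $m=\lfloor1/(3(k+1)\varepsilon)\rfloor$. We may assume $m\ge2$. For $a\in[m]^{k+1}$, define $\mu_a$ by first choosing a zone uniformly. In zone $0$, output $(0,a_0)$. In zone $l\ge1$, output $(l,n)$ with $n$ uniform on $[m]\setminus\{a_l\}$. With $r_a=-a_0/((k+1)m)$, for $a,b\in[m]^{k+1}$,
$$(k+1)\big(r_a-\mu_a(B_b)\big)=-\frac{a_0}m-\mathbf 1\{a_0<b_0\}-\frac{\#\{l\ge1:a_l\ne b_l\}}{m-1}.$$
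The right side is maximized at $a=b$, with gap at least $1/m$. Apply Lemma B.1 with $\delta=1/((k+1)m)$. ∎

### B.4 Fatal Regions

*Proof of Theorem 4.3.* Occupancies below refer to the dynamics without termination.

**(a)** On each trajectory, replacing $G$ by $B$ loses at most
$$\gamma^{\tau_B}\mathbf 1\{\tau_B<\tau_G\}\le\sum_t\gamma^t\mathbf 1\{x(S_t,A_t)\in B\setminus G\}.$$
Thus $W_B(\pi)\ge W_G(\pi)-H\mu^\pi(B\setminus G)$. Form at most $3/\varepsilon$ value groups of width $\varepsilon/2$. Apply Lemma B.7 with $\beta=\varepsilon/(2H)$, taking $\mu_G$ from a $W_G$-optimal policy.

**(b)** Let $n=\lfloor H/2\rfloor$. If $k=\infty$, there are $2^n$ lists of length $n$ satisfying (B.1). If $c=\infty$, the same holds by repeating each label of a co-matching $n$ times.

Let the first $n$ actions select $u$. The agent then walks through $T_u$ and enters an absorbing state with reward 1. A policy selecting $u$ with probability $P_u$ has regret $\gamma^{2n}(1-P_u)\ge(1-P_u)/4$ under $B_u$. Since $\varepsilon<1/8$, at least $2^n$ policies are needed.

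For the upper bound, put $T=\lceil H\ln(4/\varepsilon)\rceil$ and let $\bar\mu$ be the label distribution of the uniformly random policy. For every $\pi$,
$$|W_B(\pi)-W_G(\pi)|\le\mathbb E_\pi\gamma^{\tau_{B\triangle G}}\le\gamma^T+H2^T\bar\mu(B\triangle G).$$
Apply (F2) with $\beta=\varepsilon/(4H2^T)$. The right side is then at most $\varepsilon/2$ for some center $G$. Optimal policies for the $2^{O(H)}$ centers are therefore $\varepsilon$-sufficient.

**(c)** Use the environment of Lemma B.5 with all absorbing rewards equal to 1. The regret is $\gamma e_\sigma\ge e_\sigma/2$, so $e^{m/8}$ policies are needed for every $m$. ∎

## C Nonlinear Risks and Stitching

*Proof of Corollary 4.5.*

**(a)** Let $\mathcal C$ be the closure of $\mathcal F$ restricted to the environment's labels. It is compact and convex, and sufficiency extends to it by continuity. Put $\rho^*(h)=\sup_\mu\{\mu(h)-\rho(\mu)\}$. The subgradient hypothesis gives $\rho(\mu)=\max_{h\in\mathcal C}\{\mu(h)-\rho^*(h)\}$. By the minimax theorem, for any polytope $P$ of occupancies,
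$$\max_P(J-\rho)=\min_{h\in\mathcal C}\Big\{\max_PU_h+\rho^*(h)\Big\}.$$
Replacing the full occupancy polytope by the library's hull lowers each inner maximum by at most $\varepsilon$.

**(b)** Take a grid of mesh $\varepsilon/2$ for return and exposure. For a grid point $(u,w)$, consider the regions $G$ for which some policy has return at least $u$ and exposure at most $w$.

The achievable return–exposure pairs form a polygon, so the witness may be taken on its Pareto boundary. It is then a mixture of two deterministic policies, each maximizing a linear combination of return and exposure. Let $\mu_G$ be this mixture's label distribution, and apply Lemma B.7 with $\beta=\varepsilon/2$.

Take the union over the $O(\varepsilon^{-2})$ grid points. Given $B$ and $\pi$, use the grid point obtained by rounding $J(\pi)$ down and $\mu^\pi(B)$ up. ∎

*Proof of Proposition 4.6.*

**(a)** Every policy has a stationary counterpart with the same occupancy [26]. With zero offsets, the rule is at least as good as each source [2]. This proves the first inequality.

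For the second, fix an environment $M$ and put $\delta=\varepsilon/2$. For each of the at most $9/\varepsilon$ values $u\in\{-2,-2+\delta,\dots\}\cap[-2,2]$, add a new initial state. One action *enters*: with probability $1/2$ it starts $M$, and otherwise it leads to an absorbing state of reward 0. Every other action *exits* to an absorbing state of reward $u/2$. The normalized action values are $\gamma U_h(\pi)/2$ and $\gamma u/2$.

If $U_h^*\ge u+\delta$, exiting loses at least $\varepsilon/8$, so an $\varepsilon/9$-optimal rule must enter with positive probability. A source attaining the top score then values entering at least as highly as exiting, since its offset cancels. Hence $U_h(\pi_j)\ge u$.

Take the union of these libraries over $u$. For each $h$, the largest grid value $u\le U_h^*-\delta$ supplies a source with regret at most $2\delta$. If there is no such $u$, every policy is $\delta$-optimal.

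**(b)** Take a $\delta$-isolating family of size $N$ and a uniformly random $\sigma\in\{0,1\}^N$. Let the first action $a$ select one of two copies of the environment in Lemma B.1. In copy $a$, replace each arm $i$ with $\sigma_i\ne a$ by an absorbing state of reward $-\delta$.

Under $h_j$, a first action other than $\sigma_j$ loses at least $\delta/4$. The summary $Z$ therefore predicts each $\sigma_j$ with error at most $1/4$. Independence and Fano's inequality give
$$n\ge I(\sigma;Z)\ge\sum_jI(\sigma_j;Z)\ge0.18N.\qquad∎$$

## D Details of the Examples

**Cells and subspaces.** Along a path of forks, each step forces the region to contain a label not forced before. This gives $k\le f$ for $f$ cells. For subspaces, the new label lies outside the span of the earlier ones, so $k\le m$. In a co-matching of order $N$, every region contains $N-1$ distinct labels, which gives $c\le f+1$ for cells. For subspaces the labels are linearly independent, so $c\le m$.

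**Forbidden branches.** Labels are finite binary strings, and $B_u$ is the set of prefixes of an infinite string $u$. Sibling nodes form forks, so $k=\infty$. A label outside $B_u$ belongs only to branches that leave $u$ at one particular node. In a family isolated by pairs, each branch therefore passes through at most two branching nodes. Hence $\alpha_2\le4$.

**Discs.** Discs have finite VC dimension. Center $B_i$ at $(i/N,0)$ for $i\le N$, and use the two axis points at distance $1+1/(2N)$ from this center. Neither lies in $B_i$, and every other $B_j$ contains one of them. Thus $\alpha_2=\infty$.

**Soft barriers and nonnegative $\ell_q$ balls.** Fix $\delta$. Partition $X$ into cells $Q$ on which every $h$ oscillates by at most $\delta/3$, using small equal cubes for barriers and singletons for $\ell_q$. The sets
$$A_h=\{(Q,n):n\ge1,\ \inf_Qh\ge n\delta/3\}$$
have size at most some $f$ independent of $h$. For barriers this follows from compact support. For $\ell_q$, we may take $f=\lceil(3/\delta)^q\rceil$.

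Suppose the pairs $(x_i,y_i)$ are $\delta$-isolating. For each $z\in\{x_i,y_i\}$, place $(Q,n)$ in $T_i$, where $z\in Q$ and $n$ is least with $n\delta/3>h_i(z)$. Then $T_i$ misses $A_{h_i}$. For $j\ne i$, one of the two labels has $h_j(z)\ge h_i(z)+\delta$, so $T_i$ meets $A_{h_j}$. By (F6), $\alpha_2(\delta)\le\binom{f+2}2$.

**Signed and unrestricted hazards.** In the full $\ell_q$ ball, the hazards $-\mathbf 1_{\{x\}}$ are isolated by point masses, so $\alpha_2(1)=\infty$. On an $\eta$-shattered set, some $h$ has magnitude at least $\eta$ everywhere, so $\mathrm{fat}_\eta\le\eta^{-q}$. The class of all maps into $[0,1]$ shatters every finite set of non-null labels.

Finally, a convex function that is 1-Lipschitz in $\ell_p$ has its subgradients in the dual $\ell_q$ ball, and they are nonnegative if the function is monotone. This gives the statements following the table in Section 5.
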